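# A Direct Proof of Coleman's Characterizations of Superlinear Convergence for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Coleman's characterizations of superlinear convergence for equality constrained optimization. They concern sequences converging to a regular solution of a $C^2$ problem at which the second-order sufficient condition holds. The proof uses only a first-order expansion at the solution and the injectivity of one matrix. Assuming also Lipschitz Hessians, a Lipschitz null-space basis, and a sufficiently accurate starting point and matrix, we prove superlinear convergence of the Coleman–Conn method, with error reduction $k^{-k/2}$ after $k$ steps.

*Key words and phrases.* Equality constraints, sequential quadratic programming, quasi-Newton method, reduced Hessian, superlinear convergence.

## 1. Introduction

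Coleman [6] extended the Dennis–Moré [9] characterization of superlinear convergence to equality constrained minimization. At a regular solution satisfying the second-order sufficient condition, a convergent sequence converges superlinearly exactly when its steps agree asymptotically with those of sequential quadratic programming (SQP). He states this in a general form, and in forms for exact and approximate quasi-Newton SQP methods. He then applies it to the method of Coleman and Conn [7]. Our purpose is to prove each of these forms, and the application, by a simpler argument.

The argument in [6], which builds on Goodman [11], constructs a smooth null-space basis and differentiates it. It then recasts each algorithm as a quasi-Newton iteration for a square system, absorbs the errors into the iteration matrix, and invokes the Dennis–Moré theorem. We need none of these steps. We discard every term that is small compared with $\|x_k-x_*\|+\|x_{k+1}-x_*\|$. What remains of each characterization is a fixed injective matrix applied to $x_{k+1}-x_*$, and both implications can be read off.

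The exact quasi-Newton case is due to Boggs, Tolle, and Wang [1], and Stoer and Tapia [15] gave a short derivation of it. Closest to our approach are the direct expansions of the optimality conditions in [2], [3], and the perturbed SQP analyses of Fernández, Izmailov, and Solodov [10] and Wu, Wang, and Hu [16]. The idea of expanding directly comes from this literature. The analyses in [10], [16] allow inequality constraints, and they apply a primal error bound along a convergent primal-dual sequence. Our general argument needs neither an error-bound theorem nor multipliers for the subproblems. It also extends with little extra work to inexact bases and Jacobians.

Section 2 contains the expansion. Section 3 proves the general characterization (Theorem 3) and its quasi-Newton forms (Corollary 4 and Theorem 5). Section 4 treats the Coleman–Conn method, including the convergence and update estimates for which [6] refers to [7]. The proofs use only calculus and linear algebra.

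## 2. Linearization at the solution

Consider the problem
$$\text{minimize }\{f(x): c(x)=0\},\qquad f:\mathbf R^n\to\mathbf R,\quad c:\mathbf R^n\to\mathbf R^t,\quad t\le n. \tag{1}$$
Put $A(x)=(\nabla c_1(x),\dots,\nabla c_t(x))$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Derivatives of $L$ are taken in $x$. Subscripts $k$ and $*$ on problem functions denote values at $x_k$ and $x_*$. As in [6], we assume throughout:

- (A₁) $f$ and $c$ are twice continuously differentiable on an open convex set $D$.
- (A₂) At $x_*\in D$ we have $c_*=0$, $\nabla f_*+A_*\lambda_*=0$, and $\operatorname{rank}A_*=t$.
- (A₃) $W=\nabla^2L(x_*,\lambda_*)$ is positive definite on $\operatorname{null}(A_*^T)$.

*Notational note.* Norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We write $a_k=o(b_k)$ if $\|a_k\|\le\varepsilon_k\|b_k\|$ for large $k$, with $\varepsilon_k\to0$. The symbol $O$ is used in the same way.

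Near $x_*$, let $A^+=(A^TA)^{-1}A^T$. Then $P=I-AA^+$ is the orthogonal projector onto $\operatorname{null}(A^T)$. Let $g(x)=\nabla L(x,\lambda_*)$, so that
$$g(x)=W(x-x_*)+o(x-x_*),\qquad c(x)=A_*^T(x-x_*)+o(x-x_*). \tag{2}$$

Let $N(x)$ be any matrix function, continuous at $x_*$, whose columns span $\operatorname{null}(A(x)^T)$. One may always take $N=P$. Define
$$F(x)=\begin{pmatrix}N(x)^T\nabla f(x)\\ c(x)\end{pmatrix},\qquad J=\begin{pmatrix}N_*^TW\\ A_*^T\end{pmatrix}.$$

**Lemma 1.** *The matrix $J$ is injective, and $F(x)=J(x-x_*)+o(x-x_*)$.*

*Proof.* If $Ju=0$, then $A_*^Tu=0$, so $u=N_*h$ for some $h$. Hence $u^TWu=h^TN_*^TWu=0$, and $u=0$ by (A₃). Since $N^TA=0$, we have $N^T\nabla f=N^Tg$. The expansion now follows from (2) and $N(x)\to N_*$. ∎

Let $x_k\to x_*$ and $\lambda_k\to\lambda_*$, and put $W_k=\nabla^2L(x_k,\lambda_k)$. The SQP step $s_k^{\rm SQP}$ minimizes $s^T\nabla f_k+\frac12s^TW_ks$ subject to $A_k^Ts=-c_k$. For large $k$ it exists and is unique, by (A₂), (A₃), and continuity. Its optimality conditions are
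$$J_k\,s_k^{\rm SQP}=-F_k,\qquad\text{where } J_k=\begin{pmatrix}N_k^TW_k\\ A_k^T\end{pmatrix}\to J. \tag{3}$$

## 3. Characterizations of superlinear convergence

For a sequence $x_k\to x_*$, put
$$e_k=x_k-x_*,\qquad s_k=x_{k+1}-x_k,\qquad \rho_k=\|e_k\|+\|e_{k+1}\|.$$
Convergence is *superlinear* if $e_{k+1}=o(e_k)$. We write
$$a_k\simeq b_k\quad\text{if}\quad a_k-b_k=o(\rho_k).$$
This relation is preserved by addition and by multiplication by bounded matrices. Also, if $X_k\to X$ and $a_k=O(\rho_k)$, then $X_ka_k\simeq Xa_k$. The reason for choosing $\rho_k$ is that $e_k$, $e_{k+1}$, and $s_k$ are all $O(\rho_k)$, whatever the rate of convergence.

The next lemma is a version of the comparison between steps and errors in [9].

**Lemma 2.** *Let $x_k\to x_*$ and $r_k\simeq Je_{k+1}$. Then superlinear convergence, $r_k=o(s_k)$, and $r_k=o(e_k)$ are equivalent.*

*Proof.* Either condition on $r_k$ gives $r_k\simeq0$, and hence $e_{k+1}\simeq0$, because $J$ is injective. Thus $\|e_{k+1}\|\le\varepsilon_k(\|e_k\|+\|e_{k+1}\|)$ with $\varepsilon_k\to0$, which is superlinear convergence.

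Conversely, superlinear convergence gives $r_k\simeq0$. For large $k$ it also gives $\|e_{k+1}\|\le\frac12\|e_k\|$, so $\rho_k\le\frac32\|e_k\|\le3\|s_k\|$. Both conditions follow. ∎

**Theorem 3.** *Assume (A₁)–(A₃). Let $x_k\to x_*$, and let $J_k$ be any matrices converging to $J$. The following are equivalent:*

- (a) *$x_k\to x_*$ superlinearly;*
- (b) *$F_k+J_ks_k=o(s_k)$;*
- (c) *$F_k+J_ks_k=o(F_k)$.*

*If $J_k\bar s_k=-F_k$ for large $k$, they are also equivalent to*

- (d) *$s_k-\bar s_k=o(s_k)$.*

*In particular, if $\lambda_k\to\lambda_*$, convergence is superlinear if and only if $s_k-s_k^{\rm SQP}=o(s_k)$.*

*Proof.* By Lemma 1,
$$r_k:=F_k+J_ks_k\simeq Je_k+Js_k=Je_{k+1}.$$
Lemma 2 shows that (a), (b), and $r_k=o(e_k)$ are equivalent. The last condition is (c), since $\|F_k\|$ and $\|e_k\|$ are within constant factors of each other by Lemma 1. Likewise (b) is (d), since $r_k=J_k(s_k-\bar s_k)$ and $J_k$ tends to an injective matrix. The final assertion follows from (3). ∎

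*Remark.* The final assertion is [6, Theorem 7]. To obtain the other general forms, take for $N$ the $C^1$ basis used there,
$$Z(x)=\big(I-A_*(A(x)^TA_*)^{-1}A(x)^T\big)Z_*,$$
where $Z_*$ is a basis of $\operatorname{null}(A_*^T)$.

- If $M_ks_k=-F_k$, then (b) with $J_k=J$ reads $(M_k-J)s_k=o(s_k)$. This is [6, Theorem 4].
- With $J_k=F'(x_k)$, condition (d) is [6, Theorem 5].
- With $J_k$ as in (3), condition (c) is [6, Theorem 8], the analogue of the inexact Newton criterion of [8].

### 3.1. Quasi-Newton SQP methods

From here to the end of Section 3 we take $N=P$. If $s_k$ minimizes $s^T\nabla f_k+\frac12s^TH_ks$ subject to $A_k^Ts=-c_k$, with $H_k$ symmetric, then
$$P_k(\nabla f_k+H_ks_k)=0,\qquad A_k^Ts_k=-c_k. \tag{4}$$
This yields the Boggs–Tolle–Wang theorem in the form of [6, Corollary 10].

**Corollary 4.** *Assume (A₁)–(A₃). Let $x_k\to x_*$, and let (4) hold with arbitrary $n\times n$ matrices $H_k$. Then convergence is superlinear if and only if*
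$$P_k(H_k-W)s_k=o(s_k). \tag{5}$$

*Proof.* In Theorem 3(b) take $J_k=\begin{pmatrix}P_kW\\A_k^T\end{pmatrix}$. By (4), $F_k+J_ks_k=\begin{pmatrix}P_k(W-H_k)s_k\\0\end{pmatrix}$. ∎

### 3.2. Approximate quasi-Newton SQP methods

Now let the step use an approximate Jacobian $\hat A_k$ and an approximate null-space basis $\hat Z_k$:
$$s_k=v_k+p_k,\qquad v_k=-(\hat A_k^+)^Tc_k,\qquad p_k=\hat Z_kh_k. \tag{6}$$
The vector $h_k$ is required to satisfy
$$\hat Z_k^Tu_k=0,\qquad\text{where } u_k=\nabla L(z_k,\lambda_k)+H_kd_k. \tag{7}$$
There are two methods:

- Method I has $z_k=x_k$ and $d_k=s_k$. This is [6, (55)–(57)].
- Method II has $z_k=x_k+v_k$ and $d_k=p_k$. This is [6, (68)–(70)].

In both methods $z_k+d_k=x_{k+1}$, which lets us treat them together.

**Theorem 5.** *Assume (A₁)–(A₃), let (6) and (7) hold, and let $x_k\to x_*$. Suppose that, for large $k$,*

- (i) *$\hat Z_k=Z_k+S_k$, where $S_k\to0$ and $Z_k$ is a basis of $\operatorname{null}(A_k^T)$ with singular values bounded above and away from zero;*
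- (ii) *$\hat A_k\to A_*$;*
- (iii) *$H_k$ is bounded;*
- (iv) *$\lambda_k\to\lambda_*$ and $\|S_k\|\,\|\lambda_k-\lambda_*\|=o(\rho_k)$.*

*Then Method I converges superlinearly if and only if (5) holds. Method II converges superlinearly if and only if*
$$P_k(H_k-W)P_ks_k=o(s_k). \tag{8}$$
*If $S_k=0$ and $\hat A_k=A_k$ for all $k$, hypothesis (iii) may be omitted.*

*Proof.* By (2) and (ii), $v_k\simeq-(I-P_*)e_k$. Hence $v_k$, $p_k=s_k-v_k$, $d_k$, and $z_k-x_*$ are $O(\rho_k)$. By (i), so is $h_k$. Therefore $(I-P_k)p_k=(I-P_k)S_kh_k\simeq0$, that is, $p_k\simeq P_*p_k$. It follows that
$$A_*^Te_{k+1}=A_*^T(e_k+v_k+p_k)\simeq0,\qquad P_ks_k\simeq p_k. \tag{9}$$

Next, $\nabla L(z_k,\lambda_k)=g(z_k)+A(z_k)(\lambda_k-\lambda_*)$. Here $g(z_k)\simeq W(e_{k+1}-d_k)$ by (2), and $A(z_k)-A_k=O(\rho_k)$. Thus
$$u_k\simeq We_{k+1}+(H_k-W)d_k+A_k(\lambda_k-\lambda_*). \tag{10}$$
By (iii), $u_k=O(\rho_k+\|\lambda_k-\lambda_*\|)$. So (7), (i), and (iv) give $Z_k^Tu_k=-S_k^Tu_k\simeq0$, and hence
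$$P_ku_k=Z_k(Z_k^TZ_k)^{-1}Z_k^Tu_k\simeq0.$$
Multiply (10) by $P_k$ and combine the result with (9):
$$\begin{pmatrix}P_k(W-H_k)d_k\\0\end{pmatrix}\simeq Je_{k+1}.$$
In Method I, $d_k=s_k$. In Method II, (9) and (iii) let us replace $d_k=p_k$ by $P_ks_k$. Lemma 2 gives both conclusions.

Hypothesis (iii) was used only to estimate $S_k^Tu_k$ and to replace $p_k$ by $P_ks_k$. If $S_k=0$ and $\hat A_k=A_k$, then $S_k^Tu_k=0$ and $p_k=P_ks_k$ exactly. ∎

*Remark.* Theorem 5 contains [6, Theorems 14 and 16]. There $Z_k=Z(x_k)T_k$, with $T_k$ and $T_k^{-1}$ bounded, and $S_k=O(s_k)$ and $\lambda_k\to\lambda_*$. These conditions imply (i) and (iv).

Coleman's alternative hypothesis (i′) requires $S_k\to0$, $\lambda_k-\lambda_*=O(e_k)$, and linear convergence of $x_k$. The first two conditions already give (iv), so linear convergence is unnecessary.

The last assertion of Theorem 5 gives [6, Corollary 13]. In that case the step does not depend on the basis, which we may take to be orthonormal. Finally, (5) and (8) are equivalent whenever their difference $P_k(H_k-W)(I-P_k)s_k$ is $o(s_k)$. This gives [6, Theorems 12 and 15].

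## 4. An application

Coleman and Conn [7] proved two-step superlinear convergence of their method. The one-step result is due to Byrd [5] and is reproved as [6, Theorem 17], with convergence and the estimate on the updates referred to [7]. We obtain all of these from one induction, again by estimating $Je_{k+1}$.

### 4.1. The Coleman–Conn algorithm

Let the columns of $Z(x)$ now be any basis of $\operatorname{null}(A(x)^T)$, and put $M_*=Z_*^TWZ_*$. Let $U(B,h,y)$ denote either the BFGS or the DFP update, given respectively by
$$B-\frac{Bhh^TB}{h^TBh}+\frac{yy^T}{y^Th},\qquad \Big(I-\frac{yh^T}{y^Th}\Big)B\Big(I-\frac{hy^T}{y^Th}\Big)+\frac{yy^T}{y^Th}.$$

**The algorithm.** Given $x_0$ and a symmetric matrix $B_0$, set $z_{-1}=x_0$. For $k\ge0$:

1. Set $z_k=x_k-A^+(z_{k-1})^Tc_k$.
2. Set $Z_k=Z(z_k)$ and $\lambda_k=-A^+(z_k)\nabla f(z_k)$.
3. Solve $B_kh_k=-Z_k^T\nabla f(z_k)$, and set $x_{k+1}=z_k+Z_kh_k$.
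4. Set $y_k=Z_k^T\big(\nabla L(x_{k+1},\lambda_k)-\nabla L(z_k,\lambda_k)\big)$.
5. Set $B_{k+1}=U(B_k,h_k,y_k)$, or $B_{k+1}=B_k$ if $h_k=0$.

This is the algorithm of [6, §4.1], with $z_k$ for $x_{k_+}$ and the opposite sign for the multiplier.

We need a bounded deterioration inequality of the type introduced in [4], [9]. The use of one Frobenius norm for both updates follows Griewank and Toint [12] and Jin and Mokhtari [13, §4.1]. Reducing to the case $y=h$ removes most of the computation.

**Lemma 6.** *There is a constant $K$, depending only on the dimension, with the following property. Let $B$ be symmetric with $\|B-I\|_F\le\frac16$. Let $h\ne0$ and $\|y-h\|\le\frac12\|h\|$, and put $\theta=\|(B-I)h\|/\|h\|$. Then, for either update,*
$$\|U(B,h,y)-I\|_F+\theta^2\le\|B-I\|_F+K\|y-h\|/\|h\|.$$

*Proof.* Scaling $h$ and $y$ together does not change $U$, so assume $\|h\|=1$. The admissible triples $(B,h,y)$ then form a compact set that is convex in $y$. On this set $h^TBh\ge\frac56$ and $y^Th\ge\frac12$, so $\partial U/\partial y$ is bounded. Thus $\|U(B,h,y)-U(B,h,h)\|_F\le K\|y-h\|$, and it suffices to treat $y=h$.

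In orthonormal coordinates with first vector $h$, write
$$B-I=\begin{pmatrix}\alpha&b^T\\b&E\end{pmatrix},\qquad\text{so that } \theta^2=\alpha^2+\|b\|^2.$$
Then $U-I$ is $\operatorname{diag}(0,E)$ for DFP and $\operatorname{diag}\big(0,E-bb^T/(1+\alpha)\big)$ for BFGS. In both cases $\|U-I\|_F\le\|E\|_F+2\theta^2$. On the other hand,
$$\theta^2\le\|B-I\|_F^2-\|E\|_F^2\le\tfrac13\big(\|B-I\|_F-\|E\|_F\big).$$
Hence $\|U-I\|_F+\theta^2\le\|E\|_F+3\theta^2\le\|B-I\|_F$. ∎

**Theorem 7.** *Assume (A₁)–(A₃), and let $Z$, $\nabla^2f$, and the $\nabla^2c_i$ be Lipschitz continuous near $x_*$. There is $\varepsilon>0$ such that, if $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-M_*\|\le\varepsilon$, then the algorithm is well defined and*
$$\|e_{k+1}\|\le\gamma_k\|e_k\|,\qquad\text{with }\ \sum_{k\ge0}\gamma_k^2\le1.$$
*In particular, $x_k\to x_*$ superlinearly, and $\|e_k\|\le k^{-k/2}\|e_0\|$ for $k\ge1$.*

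*Proof.* Replace $Z(x)$ by $Z(x)M_*^{-1/2}$ and $B_0$ by $M_*^{-1/2}B_0M_*^{-1/2}$. Under either update, $B_k$, $h_k$, and $y_k$ become $M_*^{-1/2}B_kM_*^{-1/2}$, $M_*^{1/2}h_k$, and $M_*^{-1/2}y_k$, while $x_k$ and $z_k$ are unchanged. So we may assume $M_*=I$. Put
$$\beta_k=\|B_k-I\|_F,\qquad \theta_k=\frac{\|(B_k-I)h_k\|}{\|h_k\|},\qquad \delta_k=\|e_k\|+\|z_{k-1}-x_*\|,$$
with $\theta_k=0$ if $h_k=0$. Note that $\theta_k\le\beta_k$.

*One step.* Suppose that $\beta_k\le\frac16$ and $\delta_k\le\delta$. The small number $\delta>0$ and the constants in the $O$-terms below depend only on $f$, $c$, and $Z$. The remainders in (2) are now quadratic, and $A^+$ is Lipschitz near $x_*$. Step 1 therefore gives
$$z_k-x_*=P_*e_k+O(\delta_k\|e_k\|).$$
Steps 2 and 3 give $\lambda_k-\lambda_*=-A^+(z_k)g(z_k)$ and $B_kh_k=-Z_k^Tg(z_k)$. Hence $z_k-x_*$, $Z_k-Z_*$, $\lambda_k-\lambda_*$, and $h_k$ are all $O(\|e_k\|)$. Consequently
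$$e_{k+1}=(z_k-x_*)+Z_*h_k+O(\|e_k\|^2),\qquad B_kh_k=-Z_*^TW(z_k-x_*)+O(\|e_k\|^2).$$
Take $N=Z$ in the definition of $J$. Since $Z_*^TWZ_*=I$, $A_*^TZ_*=0$, and $A_*^TP_*=0$, we obtain
$$Je_{k+1}=\begin{pmatrix}(I-B_k)h_k\\0\end{pmatrix}+O(\delta_k\|e_k\|). \tag{11}$$
Also,
$$y_k=Z_k^T\Big(\int_0^1\nabla^2L(z_k+\tau Z_kh_k,\lambda_k)\,d\tau\Big)Z_kh_k=h_k+O(\|e_k\|\,\|h_k\|).$$
For small $\delta$ and $h_k\ne0$, it follows that $y_k^Th_k>0$ and that Lemma 6 applies. So the step is well defined. By (11), the injectivity of $J$, and Lemma 6, there is a constant $C\ge2$ such that
$$\|z_k-x_*\|\le C\|e_k\|,\qquad \|e_{k+1}\|\le\gamma_k\|e_k\|,\qquad \beta_{k+1}+\theta_k^2\le\beta_k+C\|e_k\|, \tag{12}$$
where $\gamma_k=C(\theta_k+\delta_k)$. The last inequality is trivial when $h_k=0$.

*Induction.* Let
$$V_k=\beta_k+\|z_{k-1}-x_*\|+6C\|e_k\|,$$
so that $V_k\ge\beta_k+\delta_k$. Choose $\varepsilon$ so small that $V_0\le\min\{\delta,1/(2C^2)\}$. If $V_k\le V_0$, then (12) holds, and $\gamma_k\le CV_k\le\frac12$. Therefore
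$$V_{k+1}+\theta_k^2\le\beta_k+C\|e_k\|+C\|e_k\|+3C\|e_k\|\le V_k-\delta_k.$$
By induction this holds for every $k$. Summing gives $\sum(\theta_k^2+\delta_k)\le V_0$. Since $\delta_k\le1$,
$$\sum\gamma_k^2\le2C^2\sum(\theta_k^2+\delta_k)\le2C^2V_0\le1.$$
Thus $\gamma_k\to0$. By the arithmetic–geometric mean inequality, $\gamma_0\cdots\gamma_{k-1}\le k^{-k/2}$. ∎

### 4.2. Concluding remarks

(1) For unconstrained problems, rates of the form $k^{-k/2}$ are due to Rodomanov and Nesterov [14] and to Jin and Mokhtari [13]. The last step above is their device. Theorem 7 gives such a rate for nonlinear equality constraints, in a neighborhood whose size we have not estimated.

(2) The characterizations in Section 3 need no derivative of a null-space basis and no definiteness of $H_k$. Theorem 7, like its counterpart in [6], does need a Lipschitz basis. We have not treated inequality constraints or dependent constraint gradients; for these see [2], [10], [16].
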